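# Truthful Pricing of Non-Preemptive Loads and Generators via Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how to schedule and price $J$ non-preemptive jobs that consume or inject power over $T$ periods, when each job's shape, availability window and value are private. Each job runs only its own shape and moves at most $E$ units of energy. The net load is settled at a public convex, piecewise linear, $K$-Lipschitz cost. We give a deterministic polynomial-time mechanism in which truthful reporting is a dominant strategy and no job loses by taking part. On every input, its sub-optimality and its budget deficit are both $O(T^3KE\log(JT))$. The shapes are arbitrary real vectors, and no distributional or substitutability assumption is made. The mechanism solves a convex relaxation that rewards the log-volume of a few two-sided reserves. It charges each job its externality in that relaxation plus a shortest-path surcharge.

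When all jobs are consumers, a simpler mechanism has no deficit and a sub-optimality independent of $J$. With injections, the deficit can be removed if values are capped, and the logarithmic bound survives whenever the optimal surplus is at least a known constant per job. In contrast, deterministic truthful mechanisms that support their schedule with a single time-of-use price vector lose $\Omega(J)$.

## I. Introduction

Much of the flexibility at the edge of the grid comes from devices that can choose when to start but must then follow a fixed power profile. Appliances and on/off vehicle chargers are examples on the demand side. Block offers from small generators and fixed battery cycles are examples that inject power. Scheduling such jobs is a combinatorial problem, yet a large population behaves almost like a convex one.

An aggregator can use this fact only if the owners disclose their flexibility. An owner who pays marginal prices may gain by hiding it, and an owner who sells at those prices may gain by withholding supply. Each gain may be small, but many owners can be nearly indifferent between two start times, so a small incentive can move a large load. We ask whether the near-optimality of convex relaxation survives when incentives must hold exactly and the aggregator must recover its costs.

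### A. Related literature

Davoudi, Chen and Qin [1] give a polynomial-time scheduling algorithm whose sub-optimality does not grow with the number of loads, in the spirit of the Shapley–Folkman lemma [2]. They show that marginal prices of the relaxation support their schedule. They also note that these prices may fail to elicit true availability windows once jobs last more than one period, and they leave the design of a flexibility-revealing pricing scheme open. That question is our starting point.

The Vickrey–Clarke–Groves (VCG) mechanism [3] is truthful, but it requires exact solutions of an NP-hard problem. Lavi and Swamy [4] apply it to a relaxation and round randomly, which gives truthfulness in expectation. With private supply there is a second obstacle: efficient truthful trade with voluntary participation generally needs a subsidy [5]. For VCG the subsidy can be linear in $J$.

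McAfee [6] avoids the subsidy at the cost of one trade, for one good and single-unit traders. His approach extends to single-valued traders [7] and to certain bundle markets [8]. Segal-Halevi, Hassidim and Aumann treat multi-unit and multi-good traders by splitting the market at random [9], [10]. Their multi-good mechanism needs gross substitutes and single-good sellers. Its relative loss is $O(\log k/\sqrt k)$ for $k$ trades per good, with a constant exponential in the number of goods. Non-preemptive jobs violate gross substitutes, because consecutive periods are complements. Milgrom and Watt [11] handle general non-convex markets without a deficit, but their mechanism is only asymptotically incentive compatible.

Table I compares these results with ours. The mechanisms in [6], [10] and [11] need no outside supply. We follow [1] and assume a Lipschitz cost for the net load, which is counted in both the welfare and the budget.

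**Table I. Comparison of mechanisms**

| Reference | Participants | Incentives | Sub-optimality | Deficit |
|---|---|---|---|---|
| [1] | Non-preemptive consumers | Price-taking | Independent of $J$ | Not compared |
| [6] | One good, unit traders | Dominant strategy | One trade | None |
| [10] | Gross substitutes | Dominant strategy, randomized | Relative $\tilde O(k^{-1/2})$, in expectation | None |
| [11] | Non-convex traders | Asymptotic | Small in large markets | None |
| Theorem 1 | Non-preemptive jobs of any sign | Dominant strategy, deterministic | Logarithmic in $J$ | Logarithmic in $J$ |
| Theorem 3(b) | Non-preemptive consumers | Dominant strategy, deterministic | Independent of $J$ | None |

Several of our tools are known. Externalities in a relaxation appear in [4], and shortest-path prices go back to Rochet [12]. Our reserves are affine policies as in [13]. They are selected by the determinant maximization of Lewis [14], written in triangular form as in [15], and analyzed with a determinant inequality used by Ball [16]. The polyhedral approximation follows [17].

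### B. Organization and contributions

Section II gives the model, Section III the mechanism, and Section IV its analysis. Section V treats two settings in which the deficit can be removed. Proofs are in the appendices. Within the model of Section II, our contributions are as follows.

(a) We give a deterministic, truthful, individually rational, polynomial-time mechanism for non-preemptive jobs of any sign. Its worst-case sub-optimality and deficit are polynomial in $T$ and logarithmic in $J$. The result also covers any market in which each trader has a short public list of real-valued bundles. We know of no earlier mechanism with these guarantees.

(b) The main new step is a convex regularizer with the following property: for all but a few jobs, the curvature of the value function between the job's option and any alternative is bounded by the job's preference for its option. This lets us recover the VCG deficit without changing those jobs' choices.

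(c) For consumers only, which is the setting of [1], we answer its pricing question with a mechanism that is flexibility-revealing, self-scheduling and exactly revenue adequate. Its sub-optimality is independent of $J$.

(d) We show that a common price vector cannot give such guarantees deterministically when values may depend on the start time.

## II. Model

An aggregator serves jobs $j\in\mathcal J=\{1,\dots,J\}$, $J\ge2$, over periods $1,\dots,T$.

**Notations:** $e_t$ is the $t$-th unit vector and $(y)_+=\max\{y,0\}$. Running times refer to rational input.

### A. Non-preemptive jobs

A *shape* is a real vector with nonzero first and last entries and $\ell_1$ norm at most $E$. Negative entries are injections. The *options* $\mathcal A_j\subset\mathbb R^T$ of job $j$ are all placements of its shape within the horizon, together with $0$, which means that the job does not run.

The owner has a cost $c_j:\mathcal A_j\to\mathbb R\cup\{\infty\}$ with $c_j(0)=0$. A negative cost is a value. An option is *admissible* if its cost is finite, so $c_j$ also encodes the availability window. Profiles outside $\mathcal A_j$ have infinite cost. The jobs of [1] are the case of a nonnegative shape with one large value throughout the window.

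**Assumption 1 (Information).** The costs are private, and one of the following holds.

(i) The options are as above and the shapes are private. We then put $N=T+1$.

(ii) Each $\mathcal A_j$ is an arbitrary public set of at most $N$ vectors of $\ell_1$ norm at most $E$, including $0$, where $N\ge2$.

In either case the set $\mathcal A_j$ is known once any one of its nonzero elements is known.

### B. Cost model

The aggregator pays $\Phi(L)=\sum_t\phi_t(L(t))$ for net load $L$. Each $\phi_t:\mathbb R\to\mathbb R$ is public, convex, piecewise linear and $K$-Lipschitz, with $\phi_t(0)=0$. Other convex $K$-Lipschitz costs can be interpolated on a grid of step $E$, which raises $\Phi$ by at most $TKE$.

### C. Pricing problem

The social cost of a schedule $\ell=(\ell_j)_{j\in\mathcal J}$ is
$$V(\ell)=\sum_jc_j(\ell_j)+\Phi\Big(\sum_j\ell_j\Big),$$
and its minimum is $V^\star\le0$. A mechanism maps reports to a schedule $\ell^{\rm I}$, with net load $L^{\rm I}$, and to payments. Each owner minimizes cost plus payment.

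The mechanism is *truthful* if a true report is optimal whatever the others report. It is *individually rational* if a truthful owner's cost plus payment is never positive. Its *sub-optimality* is $V(\ell^{\rm I})-V^\star$. Its *deficit* is $\Phi(L^{\rm I})$ minus the total payment.

Every mechanism we construct quotes job $j$ a price $\pi_j(a)$ that depends only on $a$ and on the other reports, with $\pi_j(0)=0$. It then assigns a minimizer of the reported $c_j+\pi_j$. A false report can only obtain some profile at its quoted price. Such a *menu mechanism* is therefore truthful and individually rational, however ties are broken. It is also self-scheduling in the sense of [1], since no job prefers another option at its quoted prices.

## III. Relaxation-Surcharge-Selection Mechanism

Choose units so that $K=E=1$, and set
$$\eta=1/J,\qquad h=6+\lceil\log_2J\rceil,\qquad Q=1000\,T^2N,\qquad \gamma_k=2^{6-k}\quad(k=1,\dots,h).$$
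The *relaxation-surcharge-selection* (RSS) mechanism has three steps.

**1) Relaxation.** Add $T$ dummy jobs, the $t$-th with options $0$ and $e_t$ at zero cost. Give every job a probability vector $x_j$ on its admissible options.

A *swing* is a triple $i=(j,a,b)$, where $a\ne b$ are admissible options of job $j$. Its direction is $u_i=b-a$. At each level $k$, the swing *pledges* an amount $\alpha_{ik}\ge0$ of $x_j(a)$ and an amount $\alpha'_{ik}\ge0$ of $x_j(b)$. The pledges drawn from $x_j(a)$, over all swings and levels, may total at most $x_j(a)$. The swing also has a vector $g_{ik}\in\mathbb R^T$.

For an extra load $z\in\mathbb R^T$, minimize
$$\sum_{j,a}x_j(a)c_j(a)+\Phi\Big(z+\sum_{j,a}x_j(a)\,a\Big)+\sum_{k=1}^h\frac{Q\gamma_k}{T}\sum_{t=1}^T\ln\frac{Q}{(B_k)_{tt}}\tag{1a}$$
subject to, for all $i$ and $k$,
$$\sum_i(\alpha_{ik}+\alpha'_{ik})\le Q,\tag{1b}$$
$$\|g_{ik}\|_2\le w_{ik}:=\frac{\alpha_{ik}\alpha'_{ik}}{\alpha_{ik}+\alpha'_{ik}}\qquad(0/0:=0),\tag{1c}$$
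$$B_k:=\sum_iu_ig_{ik}^\top\ \text{ is lower triangular with positive diagonal.}\tag{1d}$$

Moving weight $g_{ik}^\top\zeta$ from $a$ to $b$ in every swing is feasible for $\|\zeta\|_2\le1$ and changes the load by $B_k\zeta$. Thus level $k$ holds an ellipsoidal reserve, and (1a) rewards its log-volume.

Program (1) is convex. Write $\bar G(z)$ for its value and $\bar\psi_j(z)$ for its value when the real job $j$ is deleted. A job is *pure at $a$* if $x_j(a)=1$ and it pledges nothing. Ties must be resolved exactly, so the mechanism works with a linear program.

**Lemma 1 (Linear and sparse relaxation).** Program (1) has a polynomial-size linear approximation, with the same first two objective terms and a nonnegative third term, whose value functions satisfy
$$\bar G\le G\le\bar G+\eta,\qquad\bar\psi_j\le\psi_j\le\bar\psi_j+\eta.$$
Both programs have optimal solutions in which all but $2hQ$ jobs are pure. For the linear program, one can be found in polynomial time.

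Compute such a solution of the linear program at $z=0$. Call it $x^{\rm R}$, and call its net load $L^{\rm R}$.

All four value functions are convex and $1$-Lipschitz in $\ell_1$. Making job $j$ pure at $b$ is always allowed, so
$$G(z)\le c_j(b)+\psi_j(b+z).\tag{2}$$
Equality holds at $z=0$ if $j$ is pure at $b$ in some optimal solution. The same statements hold for $\bar G$ and $\bar\psi_j$.

**2) Surcharge.** For all $a,b\in\mathcal A_j$, admissible or not, define
$$\kappa_j(a,b)=\psi_j\big(a+N(b-a)\big)+\psi_j\big(a-N(b-a)\big)-2\psi_j(a),$$
$$\omega_j(a,b)=\frac{3}{N-1}\min\{\kappa_j(a,b),\kappa_j(b,a)\}.\tag{3}$$
Convexity and the Lipschitz bound give $0\le\omega_j\le24$. In the complete undirected graph on $\mathcal A_j$, give edge $\{a,b\}$ the length
$$\operatorname{len}_j(a,b)=(\omega_j(a,b)-8\eta)_+.$$
The surcharge $\tau_j(a)$ is the distance from $a$ to $0$.

**3) Selection.** Quote
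$$\pi_j(a)=\psi_j(a)-\psi_j(0)+\tau_j(a),\tag{4}$$
and assign job $j$ a minimizer of $c_j+\pi_j$. If $j$ is pure in $x^{\rm R}$, break ties in favor of its option there. Discard the dummy jobs.

By Assumption 1, this is a menu mechanism. It solves $O(JN^2)$ linear programs.

**Example 1 (Why a surcharge is needed).** Let $T=1$ and $\Phi(L)=2|L|$. Take $n$ unit consumers of value $1$ and $n$ unit generators of cost $0$. Under plain externality prices, each consumer pays $0$ and each generator receives $1$, so the deficit is $J/2$. Its source is a kink in the value function. The surcharge measures such curvature.

## IV. Performance of the RSS Mechanism

### A. Analysis of the RSS mechanism

In the original units, let
$$\Gamma=250\,Q\big(h+\lceil\ln(4hQ)\rceil\big)KE=O\big(T^2N\,KE\log(JTN)\big).$$

**Theorem 1 (Sub-optimality and deficit).** Under Assumption 1, the RSS mechanism is deterministic, truthful and individually rational, and it runs in polynomial time. On every input,
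$$V(\ell^{\rm I})-V^\star\le\Gamma,\qquad\Phi(L^{\rm I})-\sum_j\pi_j(\ell^{\rm I}_j)\le\Gamma.$$

**Corollary 1 (Per-job guarantee).** For jobs with private shapes, $\Gamma=O(T^3KE\log(JT))$. For fixed $T$, $K$ and $E$, the per-job sub-optimality and deficit are $O(\log J/J)$.

The proof rests on three lemmas, stated with $K=E=1$. The first explains the reserves. A job that is nearly indifferent between $a$ and $b$ could supply reserve in direction $b-a$ cheaply. If the optimum does not ask it to, that direction must already be well covered, and the value function is nearly linear along it. Let $\bar\omega_j$ denote (3) computed from $\bar\psi_j$.

**Lemma 2 (Preference bounds curvature).** Suppose job $j$ is pure at $a$ in an optimal solution of (1) with $z=0$. Then, for every admissible $b$,
$$\bar\omega_j(a,b)\le\max\{c_j(b)+\bar\psi_j(b)-\bar G(0),\ \eta\}.$$

Surcharges are distances, so a job that switches options saves at most the length of one edge.

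**Lemma 3 (Few jobs move).** All but $4hQ$ real jobs are pure in $x^{\rm R}$ and are assigned their option there.

Curvature along a path from $a$ to $0$ also controls the gap between the externality and the marginal price.

**Lemma 4 (Cost recovery).** Let $\lambda$ be a subgradient of $G$ at $0$. Then $\|\lambda\|_\infty\le1$ and $\Phi(L^{\rm R})\le\lambda^\top L^{\rm R}$. If job $j$ is pure at $a$ in $x^{\rm R}$, then $\pi_j(a)\ge\lambda^\top a-8N\eta$.

### B. Necessity of leaving uniform prices

Call a mechanism *uniform* if, on each input, it announces one vector $\lambda$, assigns every job a minimizer of $c_j(a)+\lambda^\top a$, and charges $\lambda^\top a$. Marginal pricing is one such mechanism.

**Theorem 2 (Uniform prices fail).** Let $T=3$, $K=58$, $E=2$, and let $J$ be a multiple of $14$. There is a cost $\Phi$ for which every deterministic truthful uniform mechanism has sub-optimality at least $J$ on some input. The input consists of unit-power rectangular consumers whose values may depend on the start time.

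## V. Extensions

### A. Consumers only

Consider the plain relaxation, which keeps the first two terms of (1a) and has no dummy jobs or pledges. *Externality pricing* quotes $\pi_j(a)=\psi_j(a)-\psi_j(0)$, computed in this relaxation. It breaks ties in favor of an optimal solution with at most $T$ fractional jobs.

**Theorem 3 (Bounds independent of $J$).**

(a) For jobs of any sign, externality pricing is deterministic, truthful, individually rational and polynomial-time. Its sub-optimality is at most $4TKE$.

(b) Suppose all true and reported profiles lie in $[0,p^{\max}]^T$. Externality pricing applied to an explicit modified cost $\tilde\Phi$ has the same four properties. Measured with the true cost $\Phi$, it never runs a deficit, and its sub-optimality is at most $16T^2Kp^{\max}$.

For comparison, the bounds in [1], which assume known job data, are $2d^{\max}TKE$ for rectangular shapes and $d^{\max}T(T-1)KE$ for general shapes. Here $d^{\max}$ is the longest duration.

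### B. Removing the deficit when jobs inject power

A small fee covers the remaining deficit if enough jobs run. The market must close when too few would run, and the closing rule must preserve incentives.

**Theorem 4 (No deficit).** Suppose Assumption 1 holds and all true and reported costs satisfy $c_j\ge-KE$. For every rational $W\ge\Gamma$, there is a deterministic, truthful, individually rational, polynomial-time mechanism that never runs a deficit. Whenever the optimal surplus satisfies $-V^\star\ge2W$, its sub-optimality is at most
$$\Big(1+\frac{8JKE}{W}\Big)\Gamma.$$

For fixed $\theta>0$ and large $J$, the choice $W=\theta JKE$ gives sub-optimality $(1+8/\theta)\Gamma$ on every input with surplus at least $2\theta KE$ per job. Truthfulness and the absence of a deficit do not depend on this surplus condition.

## VI. Concluding Remarks

With a convex Lipschitz cost for the net load, convex relaxation remains an accurate way to schedule non-preemptive jobs when their owners are strategic. For consumers, exact truthfulness and exact cost recovery are compatible with a loss independent of $J$. With private supply, the loss and the deficit grow at most logarithmically.

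The results are worst-case guarantees with large constants, and we have not tested the mechanisms numerically. We do not know whether the factor $\log J$ is necessary, or whether the surplus condition in Theorem 4 can be dropped. Collusion and owners who control several jobs are outside our model.

## Appendix A. Proofs for Sections III and IV

Except in the proof of Theorem 2, we take $K=E=1$. We begin with two observations about (1).

*Rotation.* Applying one orthogonal map to all $g_{ik}$ of a level preserves (1c). It can make any nonsingular $B_k$ lower triangular with positive diagonal. When perturbing a solution, we may therefore ignore triangularity and read $\sum_t\ln(B_k)_{tt}$ as $\ln|\det B_k|$.

*Reference reserve.* Since $\|u_i\|_1\le2$ and $\sum_iw_{ik}\le Q/4$, we have $(B_k)_{tt}\le Q$. So the third term of (1a) is nonnegative. Now let each dummy job put weight $1/2$ on each option and pledge $1/(2h)$ of each at every level, with no other pledges. This allows $B_k=I/(4h)$. Because $\sum_k\gamma_k\le64$, the third term is then at most $64Q\ln(4hQ)$. Put
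$$\Gamma_0=T+64Q\ln(4hQ).$$
Program (1) is thus feasible, and $\bar G(0)\le V^\star+\Gamma_0$. Its minimum is attained, since the variables are bounded and the objective diverges when a diagonal entry tends to zero.

**Proof of Lemma 1.** *Approximation.* Let $1/\xi$ be a polynomially bounded integer that is at least $J(8h\Gamma_0+192Q)$. Replace the cone (1c) by a polyhedral subcone that contains $(\alpha,\alpha',(1-\xi)g)$ whenever $(\alpha,\alpha',g)$ satisfies (1c).

Such a subcone has a lifted rational description of size polynomial in $T$ and $1/\xi$. For the right side of (1c), interpolate $s(1-s)$ on $[0,1]$ with step $\xi/4$, which has relative error at most $\xi/2$, and homogenize. For the left side, express the norm as a chain of $T-1$ planar norms and replace each disk by a sufficiently fine inscribed rational polygon.

Also require $(B_k)_{tt}\ge\xi$, and replace $\ln(Q/s)$ by its interpolant on $[\xi,Q]$ with step $\xi^2$. The interpolant exceeds the function by between $0$ and $\xi$. None of these changes can lower the optimal value.

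For the upper bound, take an optimal solution of (1), for any $z$ and with or without job $j$. Keeping its real jobs' weights and substituting the reference reserve raises the objective by at most $\Gamma_0$. Mix this solution into the optimal one with weight $8h\xi$, so that all diagonal entries become at least $2\xi$. Then multiply every $g_{ik}$ by $1-\xi$. The result is feasible for the linear program, and its objective has risen by at most
$$8h\xi\Gamma_0+64Q(2\xi+\xi)\le\eta.$$

*Sparsity.* Take an optimal solution of either program. Each job's variables are a convex combination of *atoms*. An atom is either a pure option, weighted by its unpledged amount, or a single pledge rescaled so that $\alpha+\alpha'=1$. Atoms are feasible for the job because the pledge constraints are conic.

Reweight the atoms while fixing the net load, the total private cost, each $B_k$, and the left sides of (1b). These are at most $T+1+h(T^2+1)\le hQ$ equations, in addition to one normalization per job. In a basic feasible solution, at most $hQ$ jobs use more than one atom. By (1b), at most $hQ$ jobs use a single pledge atom. All remaining jobs are pure. ∎

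**Proof of Lemma 2.** Assume $b\neq a$. Put $u=b-a$ and $m=c_j(b)+\bar\psi_j(b)-\bar G(0)\ge0$. Since $\bar\omega_j\le24$, we may assume $m\le24$. As $\gamma_1=32$ and $\gamma_h\le\eta$, some level $k$ has
$$\max\{m,\eta\}\le\gamma_k\le2\max\{m,\eta\}.$$
Fix this level, drop its index, and put $\beta=Q\gamma/T$.

*Step 1: the reserve covers $u$.* Take an optimal solution for $\bar\psi_j(b)$ and add job $j$, pure at $b$. Mix it into the given solution with a small weight $\varepsilon$. By convexity the objective is at most $\bar G(0)+\varepsilon m$. The resulting matrix $B_\varepsilon$ tends to $B$ as $\varepsilon\to0$.

Multiply all pledges and vectors $g_i$ of this level by $1-2\varepsilon/Q$. This leaves room in (1b) for the swing $(j,a,b)$ to pledge $\alpha=\alpha'=\varepsilon$, with
$$g=\frac{\varepsilon}{2}\,\frac{B^{-1}u}{\|B^{-1}u\|_2}.$$
The matrix becomes $(1-2\varepsilon/Q)B_\varepsilon+ug^\top$. By the matrix determinant lemma, its log-determinant exceeds that of $B_\varepsilon$ by
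$$\varepsilon\Big(\tfrac12\|B^{-1}u\|_2-\frac{2T}{Q}\Big)+o(\varepsilon).$$
The objective cannot fall below $\bar G(0)$. Letting $\varepsilon\to0$ gives
$$\|B^{-1}u\|_2\le\frac{2m}{\beta}+\frac{4T}{Q}\le\frac{6T}{Q}.\tag{5}$$

*Step 2: a determinant inequality.* Return to the given solution and consider the swings with $w_i>0$. Put $v_i=B^{-1}u_i\ne0$. Replacing $g_i$ by $g$ multiplies $\det B$ by $1+(g-g_i)^\top v_i$. Optimality therefore forces $g_i=w_iv_i/\|v_i\|_2$. Hence the matrices $P_i=v_ig_i^\top$ are symmetric positive semidefinite, and $\sum_iP_i=B^{-1}B=I$.

For any positive numbers $r_i$,
$$\ln\det\sum_ir_iP_i\ \ge\ \sum_i(\operatorname{tr}P_i)\ln r_i.\tag{6}$$
Indeed, a unit eigenvector $y$ of $\sum_ir_iP_i$ has eigenvalue $\sum_ir_i\,y^\top P_iy$, and the nonnegative numbers $y^\top P_iy$ sum to one. Apply Jensen's inequality and sum over an orthonormal eigenbasis.

*Step 3: using the reserve has second-order cost.* Put $\zeta=NB^{-1}u$ and $\rho=\|\zeta\|_2$. By (5), $\rho\le6TN/Q\le1/2$. Let $\delta_i=g_i^\top\zeta$, so that
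$$|\delta_i|\le\rho w_i<\min\{\alpha_i,\alpha'_i\}.$$

With job $j$ removed, the given solution is optimal for $\bar\psi_j(a)$. For each sign $\pm$, modify it by moving weight $\pm\delta_i$ from the first to the second option of every swing, both in $x$ and in the pledges. The load changes by $\pm B\zeta=\pm Nu$. Change the extra load from $a$ to $a\mp Nu$, so that the argument of $\Phi$ stays fixed. The two modifications change the private costs by opposite amounts, and both preserve (1b).

Each $w_i$ is multiplied by $r_i^\pm=(1\mp\delta_i/\alpha_i)(1\pm\delta_i/\alpha_i')>0$. Since $1/w_i=1/\alpha_i+1/\alpha'_i$,
$$r_i^+r_i^-=\Big(1-\frac{\delta_i^2}{\alpha_i^2}\Big)\Big(1-\frac{\delta_i^2}{\alpha_i'^2}\Big)\ge1-\frac{\delta_i^2}{w_i^2}\ge1-\rho^2.$$
Replace $g_i$ by $r_i^\pm g_i$. Then (1c) holds, and $B$ becomes $B\sum_ir_i^\pm P_i$. Add the two objectives and use (6) together with $\sum_i\operatorname{tr}P_i=T$:
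$$\bar\psi_j(a+Nu)+\bar\psi_j(a-Nu)-2\bar\psi_j(a)\le-\beta T\ln(1-\rho^2)\le2Q\gamma\rho^2\le\frac{72\gamma T^2N^2}{Q}.$$
Since $N/(N-1)\le2$, we obtain $\bar\omega_j(a,b)\le432\gamma T^2N/Q\le\gamma/2\le\max\{m,\eta\}$. ∎

**Proof of Lemma 3.** Fix a sparse optimal solution of (1) at $z=0$. By Lemma 1, all but $4hQ$ real jobs are pure both in that solution and in $x^{\rm R}$. Take such a job, pure at $\bar a$ and at $a$ respectively.

For admissible $b$, put $m(b)=c_j(b)+\psi_j(b)-G(0)$. By (2), $m(b)\ge0$ and $m(a)=0$. Lemma 1 gives $\omega_j\le\bar\omega_j+6\eta$ and $c_j(b)+\bar\psi_j(b)-\bar G(0)\le m(b)+\eta$. Lemma 2 then yields $\omega_j(\bar a,b)\le m(b)+7\eta$, so
$$\operatorname{len}_j(\bar a,b)\le m(b).$$
In particular $\operatorname{len}_j(\bar a,a)=0$. The walk from $a$ through $\bar a$ to $b$ shows that $\tau_j(a)\le m(b)+\tau_j(b)$. By (4), this says $c_j(a)+\pi_j(a)\le c_j(b)+\pi_j(b)$. The tie-breaking rule therefore assigns $a$. ∎

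**Proof of Lemma 4.** The bound on $\lambda$ follows from the Lipschitz property. Using $x^{\rm R}$ with extra load $-L^{\rm R}$ gives
$$G(0)-\Phi(L^{\rm R})\ge G(-L^{\rm R})\ge G(0)-\lambda^\top L^{\rm R},$$
which is the second claim.

Let $j$ be pure at $a$, and define $D(z)=\psi_j(z)-\psi_j(a)-\lambda^\top(z-a)$. This function is convex and $D(a)=0$. It is nonnegative, because (2) gives
$$\psi_j(z)-\psi_j(a)\ge G(z-a)-G(0)\ge\lambda^\top(z-a).$$

Take $b,b'\in\mathcal A_j$ and put $u=b'-b$. Since $D(b-Nu)\ge0$, we have $D(b+Nu)\le2D(b)+\kappa_j(b,b')$. Convexity on the segment from $b$ to $b+Nu$ gives
$$D(b')\le D(b)+\frac{D(b)+\kappa_j(b,b')}{N}.$$
Likewise, $D(b'+Nu)\le2D(b')+\kappa_j(b',b)$. Convexity gives $(N+1)D(b')\le ND(b)+D(b'+Nu)$, and hence
$$D(b')\le D(b)+\frac{D(b)+\kappa_j(b',b)}{N-1}.$$
Together these imply
$$D(b')\le\Big(1+\frac1{N-1}\Big)D(b)+\frac{\omega_j(b,b')}{3}.$$

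Apply this along a shortest path from $a$ to $0$ with at most $N-1$ edges. Since $(1+\frac1{N-1})^{N-1}<3$, the value $D(0)$ is at most the sum of $\omega_j$ along the path. That sum is at most $\tau_j(a)+8N\eta$. Finally, $\pi_j(a)=\lambda^\top a-D(0)+\tau_j(a)$. ∎

**Proof of Theorem 1.** The incentive and complexity claims were established in Sections II and III. Lemma 1 and the reference reserve give
$$G(0)\le V^\star+\Gamma_0+\eta\le V^\star+\Gamma/2.\tag{7}$$

Call the at most $4hQ$ real jobs not covered by Lemma 3 *exceptional*. All prices lie in $[-1,25]$. An exceptional job minimizes $c_j+\pi_j$, so its private cost exceeds its average cost in $x^{\rm R}$ by at most $26$. Its profile differs from its average profile by at most $2$ in $\ell_1$. Counting the discarded dummy jobs, $\|L^{\rm I}-L^{\rm R}\|_1\le8hQ+T$. The third objective term is nonnegative, so
$$V(\ell^{\rm I})\le G(0)+112hQ+T\le G(0)+\Gamma/2.\tag{8}$$
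Inequalities (7) and (8) prove the first bound.

Let $y_j$ be the average profile of job $j$ in $x^{\rm R}$. By Lemma 4, a non-exceptional job pays at least $\lambda^\top y_j-8N\eta$. An exceptional job pays at least $-1\ge\lambda^\top y_j-2$. The dummy jobs contribute at most $T$ to $\lambda^\top L^{\rm R}$. The total payment is therefore at least $\lambda^\top L^{\rm R}-8N-8hQ-T$.

Lemma 4 also gives $\Phi(L^{\rm I})\le\lambda^\top L^{\rm R}+8hQ+T$. The deficit is at most $8N+16hQ+2T\le\Gamma$. ∎

**Proof of Theorem 2.** Let $J=14n$, $R=(3n,6n,5n)$ and $\Phi(L)=58(\|L-R\|_1-\|R\|_1)$. Consider inputs with three groups of unit-power jobs:

- $4n$ single-period jobs that can run in period 1, with value $1$;
- $8n$ single-period jobs that can run in period 2 or 3, with value $3$;
- $2n$ two-period jobs, where job $j$ values an early start at $7$ and a late start at $7+s_j$, with $s_j\in[0,1]$.

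The load $R$ is attained by running half of the first group and splitting each other group evenly. Total value never exceeds $44n$. Suppose the sub-optimality is below $14n$ on all these inputs. Then $\|L^{\rm I}-R\|_1<n$ on all of them.

The third group contributes at most $2n$ to any period. So some, but not all, jobs of the first group run, which forces $\lambda(1)=1$. The second group uses both of its periods, which forces $\lambda(2)=\lambda(3)=:\theta\le3$. Every job of the third group therefore runs. It pays $1+\theta$ if early and $2\theta$ if late.

We claim that $\theta$ does not depend on any one $s_j$. Fix the other reports. By truthfulness, $\theta$ takes a single value $\theta_{\rm e}$ on reports that make $j$ start early, and a single value $\theta_{\rm l}$ on reports that make it start late. If both cases occur, some $s\in[0,1]$ lies in the closure of both sets of reports. Truthfulness gives $s=2\theta_{\rm l}-\theta_{\rm e}-1$. Optimality at the announced prices gives $\theta_{\rm l}-1\le s\le\theta_{\rm e}-1$. These force $\theta_{\rm e}=\theta_{\rm l}$. Hence $\theta$ is constant over all our inputs.

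Now let all $s_j$ equal $s$. If $\theta>1+s$, the whole third group starts early and $L^{\rm I}(2)+L^{\rm I}(3)\le10n$. If $\theta<1+s$, it starts late, the whole second group runs, and this sum is $12n$. Both cases contradict $\|L^{\rm I}-R\|_1<n$. So $\theta=1+s$ for every $s\in[0,1]$, a contradiction. ∎

## Appendix B. Proofs for Section V

**Proof of Theorem 3.** Here $G$ and $\psi_j$ refer to the plain relaxation.

(a) Fix an optimal net load $L^{\rm R}$ and take a basic solution $x^{\rm R}$ of least private cost with that load. It has at most $J+T$ nonzero entries, so at most $T$ jobs are fractional. By (2), every other job's option minimizes $c_j+\pi_j$ and is assigned.

Since $|\pi_j|\le KE$, each fractional job's choice raises its private cost by at most $2KE$. It raises $\Phi$ by at most another $2KE$. Thus
$$V(\ell^{\rm I})\le G(0)+4TKE\le V^\star+4TKE.$$

(b) We shift the marginal cost upward, a device related to the padding in [8], and average it geometrically. Write $p=p^{\max}$ and fix a period $t$. For integers $i\ge0$, let $q_i$ be the right derivative of $\phi_t$ at $\min\{i,J\}\,p$, and put
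$$\sigma_i=\sum_{k\ge1}2^{-k}q_{i+T+1+k}.$$
This sum has a closed form because $q_i$ is eventually constant. The sequence $\sigma_i$ is nondecreasing, $\sigma_i\ge q_{i+T+1}$, and
$$2\sigma_{i-1}-\sigma_i=q_{i+T+1}.\tag{9}$$

Let $\tilde\phi_t(0)=0$, and give $\tilde\phi_t$ slope $\sigma_{\max\{i,2T\}}$ on $[ip,(i+1)p]$ for every integer $i$. This function is convex and $K$-Lipschitz. Telescoping gives $\sum_{i\ge0}(q_{i+r}-q_i)\le2Kr$. So, on $[0,Jp]$,
$$0\le\tilde\phi_t-\phi_t\le p\sum_{i\ge0}\big(\sigma_{\max\{i,2T\}}-q_i\big)\le p\,[4KT+2K(T+3)]\le12KTp.$$
Apply part (a) to $\tilde\Phi=\sum_t\tilde\phi_t$, with $Tp$ in place of $E$. The sub-optimality for $\Phi$ is at most $4T^2Kp+12T^2Kp$.

It remains to bound the revenue. In the relaxation with $\tilde\Phi$, let $\lambda$ be a subgradient of $G$ at $0$, and let $y_j$ be job $j$'s average profile. Holding $x_j^{\rm R}$ fixed shows that $\lambda$ is a subgradient of $\psi_j$ at $y_j$. Holding all of $x^{\rm R}$ fixed shows that it is a subgradient of $\tilde\Phi$ at $L^{\rm R}$.

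For each $t$, put $i=\lfloor L^{\rm R}(t)/p\rfloor$ and let $\nu(t)$ be the slope of $\tilde\phi_t$ on $[(i-1)p,ip]$. Since $0\le y_j(t)\le p$,
$$\psi_j(y_j)-\psi_j(0)\ge\tilde\Phi(L^{\rm R})-\tilde\Phi(L^{\rm R}-y_j)\ge\nu^\top y_j.$$
Hence $\pi_j(\ell_j^{\rm I})\ge\nu^\top y_j+\lambda^\top(\ell_j^{\rm I}-y_j)$. Summing over jobs,
$$\sum_j\pi_j(\ell^{\rm I}_j)\ge\sum_t\Big[\lambda(t)L^{\rm I}(t)-\big(\lambda(t)-\nu(t)\big)L^{\rm R}(t)\Big].\tag{10}$$

At most $T$ jobs move, so $|L^{\rm I}(t)-L^{\rm R}(t)|\le Tp$. Therefore $\phi_t(L^{\rm I}(t))\le q_{i+T+1}L^{\rm I}(t)$. There are two cases.

- If $i\le2T$, then $\lambda(t)=\nu(t)=\sigma_{2T}\ge q_{i+T+1}$.
- If $i>2T$, then $L^{\rm R}(t)\le2L^{\rm I}(t)$ and $\sigma_{i-1}=\nu(t)\le\lambda(t)\le\sigma_i$. The bracket in (10) is at least $(2\sigma_{i-1}-\sigma_i)L^{\rm I}(t)$, which equals $q_{i+T+1}L^{\rm I}(t)$ by (9).

In both cases the bracket is at least $\phi_t(L^{\rm I}(t))$, so there is no deficit. ∎

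**Proof of Theorem 4.** Take $K=E=1$ and $f=4\Gamma/W$. Add $f$ to the cost of every nonzero option of every real job, and compute $G$, $\psi_j$, $\pi_j$ and $x^{\rm R}$ for these costs. Charge $0$ for not running, and charge
$$f+\max\{\pi_j(a),\ \psi_j(a)+W\}$$
for $a\ne0$. Assign each job a best option at these prices, with the same tie-breaking rule. This is a menu mechanism. By (7),
$$G(0)\le V^\star+fJ+\Gamma/2.\tag{11}$$

*Case $G(0)>-W$.* By (2), every nonzero option has cost plus price at least $G(0)+W>0$. No job runs, and there is no deficit. By (11), the sub-optimality is $-V^\star<W+fJ+\Gamma/2$. If $-V^\star\ge2W$, this implies $-V^\star\le2fJ+\Gamma$.

*Case $G(0)\le-W$.* Consider a job covered by Lemma 3, with option $a$. If $a=0$, it is still best, since the maximum only raises other prices. If $a\ne0$, it minimizes both $c_j+f+\pi_j$ and $c_j+f+\psi_j+W$ over nonzero options. Both minima are nonpositive, the second being $G(0)+W$. So $a$ is again best.

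An exceptional job chooses an option whose cost, including the fee, is at most $1$, because $\pi_j\ge-1$. Its average cost in $x^{\rm R}$ is at least $-1$. The proofs of (8) and of the deficit bound therefore still apply. They give $V(\ell^{\rm I})\le G(0)+\Gamma/2$, and show that the payments excluding fees cover $\Phi(L^{\rm I})$ up to $\Gamma$. By (11), the sub-optimality is at most $fJ+\Gamma$.

Finally, $V(\ell^{\rm I})\le-W+\Gamma/2\le-W/2$. Each running job lowers the social cost by at most $2$, so at least $W/4$ jobs run. Their fees total at least $\Gamma$, which removes the deficit. ∎
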